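\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\fsd}{\mathrm{dim}_{FS}}
\newcommand{\fsD}{\mathrm{Dim}_{FS}}
\newcommand{\swD}{\mathrm{Dim}_{FS}^{Z_1|\cdots|Z_k}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\emp}{\mathrm{emp}}
\newcommand{\dist}{\mathrm{dist}}

\title{Normality Relative to Several Oracles and a Duality Theorem for
Finite-State Relative Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-state relative dimension (Nandakumar, Pulari and S (2023)) is the
information rate of a sequence as seen by finite-state gamblers that read an
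oracle in step with their input. We ask what normality relative to each of the
oracles $Z_1,\dots,Z_k$, taken one at a time, guarantees relative to another
oracle $Y$.

We give an exact answer for arbitrary oracles over finite alphabets. Among
sequences $X$ over the alphabet of $Y$ that are normal relative to every $Z_i$,
the least value of $\fsd^Y(X)$ is one minus the \emph{switching dimension} of
$Y$. This is the strong dimension of $Y$ relative to the best splice of
$Z_1,\dots,Z_k$, in the limit of rare switches. In particular, normality
relative to $Z$ implies normality relative to $Y$ if and only if
$\fsD^Z(Y)=0$.

The main step concerns jointly ergodic finite-alphabet processes
$y,z_1,\dots,z_k$. We construct a uniform i.i.d.\ process that is exactly
independent of each $z_i$, and whose mutual information rate with $y$ is
arbitrarily close to the bound imposed by the Shannon inequalities.
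\end{abstract}

\section{Introduction}

The finite-state dimension of a sequence \cite{DLLM} and its strong
counterpart \cite{AHLM} describe how well finite automata can bet on it. The
sequences of dimension $1$ are the normal ones. Nandakumar, Pulari and
S~\cite{NPS} gave the automaton a sliding window on an oracle $Y$, and obtained
the relative dimensions $\fsd^Y(X)$ and $\fsD^Y(X)$. They characterized these
by conditional block entropies and proved a van Lambalgen theorem for relative
normality. Shen \cite{Shen} gave further equivalent definitions.

In \cite{NPS}, several oracles are combined by forming their product. For
instance, each subsequence of a normal sequence along an arithmetic progression
(A.P.) is shown to be normal relative to the product of the others with the
same common difference. One can instead require normality relative to each
oracle separately. This is weaker: the bitwise sum of two independent random
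binary sequences is normal relative to either one, and is determined by the
pair. How much does the weaker requirement guarantee? If $X$ is normal relative
to each of $Z_1,\dots,Z_k$, how small can its dimension relative to a given
oracle $Y$ be?

We answer this question by a duality theorem. An $\epsilon$-splice of
$Z_1,\dots,Z_k$ is a sequence that copies from one of them at each position,
and changes its source on a set of upper density at most $\epsilon$. For
arbitrary oracles, with $X$ ranging over sequences on the alphabet of $Y$, we
prove that
\begin{equation}\label{eq:main}
\min_{\substack{X\text{ normal relative}\\ \text{to each }Z_i}}\fsd^Y(X)
\;+\;
\sup_{\epsilon>0}\ \inf_{\substack{Z\text{ an $\epsilon$-splice}\\
\text{of }Z_1,\dots,Z_k}}\fsD^Z(Y)\;=\;1 .
\end{equation}
Thus the separate requirements can reinforce one another only by taking turns
over long stretches. We also give an entropy formula for the minimum when the
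alphabets of $X$ and $Y$ differ. As consequences, we determine when separate
normality implies joint normality, and we identify the finite-state analogue of
the LR-reducibility of algorithmic randomness \cite{Nies}.

The closest earlier result is the theorem of Weiss \cite{Weiss} and Kamae
\cite{Kamae}: a set of positions of positive lower density preserves normality
under selection exactly when it is deterministic, that is, has strong dimension
$0$. In essence, this decides when the minimum in \eqref{eq:main} is $1$ for a
single constant oracle $Z_1$. For one arbitrary oracle, the process behind
\eqref{eq:main} can be obtained by familiar methods. One hashes $Y$ to get
nearly independent symbols, and then corrects them. With two or more oracles, a
correction made for one oracle can destroy independence from another, while
normality tolerates no leak of positive rate. Our main technical result,
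Lemma~\ref{lem:exact}, makes all the corrections at once.

\section{Preliminaries}

All alphabets are finite, and those on which dimensions are measured have at
least two letters. We fix $\Sigma=\{0,\dots,b-1\}$, with addition modulo $b$.
\emph{Logarithms, entropies and Kullback--Leibler divergences
$D(\cdot\|\cdot)$ are taken to base $b$.} We write $[n]=\{0,\dots,n-1\}$,
$U[i:j]=U[i]\cdots U[j-1]$ and $U[:n]=U[0:n]$. A tuple of sequences is
identified with its product sequence. A \emph{channel} is a conditional
probability distribution.

Let $U\in\Gamma^\infty$ and let $V$ be any sequence. For $j$ uniform in
$[\lfloor N/\ell\rfloor]$, put
\[
a_\ell(N)=\tfrac1\ell\,
H\big(U[j\ell:(j+1)\ell]\;\big|\;V[j\ell:(j+1)\ell]\big).
\]
We use relative dimension only through the following characterization
\cite[Section 4]{NPS}:
\begin{equation}\label{eq:blocks}
\fsd^V(U)\log|\Gamma|=\lim_{\ell}\liminf_N a_\ell(N),\qquad
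\fsD^V(U)\log|\Gamma|=\lim_{\ell}\limsup_N a_\ell(N).
\end{equation}
Both limits over $\ell$ are also infima. A constant oracle gives the
unrelativized dimensions. The set of sequences \emph{normal relative to} $Z$ is
\[
\Nor(Z)=\{X\in\Sigma^\infty : \fsd^Z(X)=1\}.
\]

Let $T$ be the shift. For a sequence $W$ and a finite interval $I$, let
$\emp(W,I)=|I|^{-1}\sum_{t\in I}\delta_{T^tW}$. The set $\M(W)$ of weak limit
points of $\emp(W,[N])$ is nonempty and compact, and its members are
shift-invariant. If $W'$ is another sequence, the $W$-marginals of the members
of $\M(W,W')$ are exactly the members of $\M(W)$. Lower case letters denote the
coordinate processes corresponding to sequences named in upper case.

For a shift-invariant probability measure $\mu$, let
$h_\mu(u|v)=\lim_n\frac1nH_\mu(u[:n]\mid v[:n])$. We use the following standard
facts (see \cite{Gray}).
\begin{enumerate}
\item[(E1)] We have $h_\mu(u|v)=h_\mu(u,v)-h_\mu(v)$, and these rates obey the
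Shannon inequalities. The limit is an infimum, so $h_\mu(u|v)$ is upper
semicontinuous in $\mu$. It also follows that a $\Sigma$-valued process $x$ has
$h_\mu(x|z)=1$ if and only if it is uniform i.i.d.\ and independent of $z$.
\item[(E2)] The ergodic decomposition $\mu=\int\xi\,d\hat\mu(\xi)$ is affine in
$\mu$ and commutes with taking marginals. Moreover
$h_\mu(u|v)=\int h_\xi(u|v)\,d\hat\mu(\xi)$.
\item[(E3)] The functions $-\frac1n\log\mu(u[:n]\mid v[:n])$ converge in
$L^1(\mu)$ to $h_\xi(u|v)$, where $\xi$ is the ergodic component of the sample
point (Shannon--McMillan--Breiman).
\end{enumerate}

The first lemma is a conditional form of a known description of finite-state
dimension by limit measures \cite{LNP}; see also \cite{Shen}.

\begin{lemma}\label{lem:measures}
If $U\in\Gamma^\infty$ and $V$ are letter-to-letter images of $W$, then
\[
\fsd^V(U)\log|\Gamma|=\inf_{\mu\in\M(W)}h_\mu(u|v),\qquad
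\fsD^V(U)\log|\Gamma|=\max_{\mu\in\M(W)}h_\mu(u|v).
\]
\end{lemma}

\begin{proof}
Let $f_\ell(\mu)=\frac1\ell H_\mu(u[:\ell]\mid v[:\ell])$ and
$a'_\ell(N)=f_\ell(\emp(W,[N]))$. For $m\ge\ell$, as $N\to\infty$,
\[
a'_m(N)\le a_\ell(N)+O(\ell/m)+o(1),\qquad
a_m(N)\le a'_\ell(N)+O(\ell/m)+o(1).
\]
For the first inequality, describe a sliding $m$-block by its position modulo
$\ell$, the first $\lfloor m/\ell\rfloor-1$ aligned $\ell$-blocks in it, and
fewer than $2\ell$ other symbols. For the second, cut an aligned $m$-block into
$\ell$-blocks and fewer than $2\ell$ other symbols, at each of the $\ell$
offsets. Average over the offsets, and use the concavity of conditional entropy
in the joint distribution.

Hence $a'_\ell$ may replace $a_\ell$ in \eqref{eq:blocks}. Since $f_\ell$ is
continuous, the lower and upper limits of $a'_\ell(N)$ are the minimum and
maximum of $f_\ell$ on $\M(W)$. Along the powers of $2$, $f_\ell(\mu)$
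decreases to $h_\mu(u|v)$. This gives the first formula. It also gives the
second, since a decreasing limit of continuous functions commutes with the
maximum over a compact set.
\end{proof}

From now on we fix $k\ge1$, a sequence $Y\in\Gamma^\infty$, and sequences
$Z_1,\dots,Z_k$, which we may take to be over a common alphabet. We write
\[
W=(Y,Z_1,\dots,Z_k),\qquad w=(y,z_1,\dots,z_k),\qquad
g(\xi)=\min_{1\le i\le k}h_\xi(y|z_i).
\]

\section{Switching dimension and entropy rates}

We first define the second term of \eqref{eq:main} and express it through
entropy rates.

\begin{definition}
For $S\in\{1,\dots,k\}^\infty$, let $Z_S[t]=Z_{S[t]}[t]$. We call $Z_S$ an
\emph{$\epsilon$-splice} if $\{t:S[t]\ne S[t+1]\}$ has upper density at most
$\epsilon$. The \emph{switching dimension} of $Y$ relative to $Z_1,\dots,Z_k$
is
\[
\swD(Y)=\sup_{\epsilon>0}\
\inf\{\fsD^Z(Y): Z\text{ is an $\epsilon$-splice}\}.
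\]
\end{definition}

For $k=1$ this is $\fsD^{Z_1}(Y)$. In this section, let
$\sigma=\swD(Y)\log|\Gamma|$ and $\Phi=\sup_{\mu\in\M(W)}\int g\,d\hat\mu$.

\subsection{Lower bounding the switching dimension}

\begin{lemma}\label{lem:swlower}
$\sigma\ge\Phi$.
\end{lemma}

\begin{proof}
Fix $\mu\in\M(W)$. For each $n$, choose a $(1/n)$-splice $Z_{S_n}$ with
$\fsD^{Z_{S_n}}(Y)\log|\Gamma|\le\sigma+1/n$, and choose $\mu_n\in\M(W,S_n)$
with marginal $\mu$. Write $s$ for the last coordinate process, and
$z[t]=z_{s[t]}[t]$. By Lemma~\ref{lem:measures} and the chain rule,
\begin{align*}
\sigma+1/n\ \ge\ h_{\mu_n}(y|z,s)
&=h_{\mu_n}(w,s)-h_{\mu_n}(z,s)-h_{\mu_n}(w|y,z,s)\\
&\ge h_\mu(w)-h_{\mu_n}(z,s)-h_{\mu_n}(w|y,z,s).
\end{align*}
Let $\mu'$ be a limit point of the $\mu_n$. Under $\mu'$ the process $s$ is
constant in time, so $h_{\mu'}(w,s)=h_\mu(w)$. The two subtracted terms are
upper semicontinuous, and therefore $\sigma\ge h_{\mu'}(y|z,s)$. In almost
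every ergodic component of $\mu'$, the process $s$ has a single value $i$, and
the rate of $y$ given $(z,s)$ is its rate given $z_i$. By (E2),
$\sigma\ge\int g\,d\hat\mu$.
\end{proof}

\subsection{Upper bounding the switching dimension}

\begin{lemma}\label{lem:swupper}
$\sigma\le\Phi$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$ and an integer $L_0$. A \emph{model} consists of a length
$L\ge L_0$ and strictly positive channels $q_1,\dots,q_k$ from oracle words of
length $L$ to $\Gamma^L$. Its cost is the nonnegative continuous function
\[
f(w)=\frac1L\min_i\log\frac1{q_i(y[:L]\mid z_i[:L])}.
\]
Every $\mu\in\M(W)$ has a model with $\int f\,d\mu<\Phi+\epsilon$. Indeed, let
$q_i$ be the average of $\mu(y[:L]\mid z_i[:L])$ and the uniform distribution,
take $L$ large, and apply (E3). By compactness, there is a finite family of
models such that, for every large $N$, one of them satisfies
\begin{equation}\label{eq:model}
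\sum_{t<N}f(T^tW)\le(\Phi+\epsilon)N .
\end{equation}

Cut the positions into segments of a length $B$ much larger than all lengths in
the family. A model and an offset in $[L]$ determine a tiling of a segment by
consecutive $L$-blocks, with fewer than $2L$ positions uncovered. Charge
$Lf(T^tW)$ for the block starting at $t$. The total charge, averaged over the
offsets, is at most the sum of $f(T^tW)$ over the segment. In each segment,
choose the model and offset of least total charge. By \eqref{eq:model}, the
charges on a long initial run of segments average at most $\Phi+\epsilon$ per
position.

On each chosen block, let $S$ be an index attaining the minimum in $f$. Put
$S=1$ on uncovered positions. Then $Z_S$ is a $(1/L_0+2/B)$-splice. Given a
segment of $Z_S$, we describe the segment of $Y$ as follows. The model, the
offset and the uncovered symbols cost $O(1)$, independently of $B$. The values
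of $S$ on the blocks cost at most $(B/L_0)\log k$. Coding the blocks with the
corresponding $q_i$ costs the total charge. These lengths satisfy Kraft's
inequality, so their average bounds the empirical conditional entropy. By
\eqref{eq:blocks} with $\ell=B$,
\[
\fsD^{Z_S}(Y)\log|\Gamma|\le\Phi+\epsilon+\frac{\log k}{L_0}+O(1/B).
\]
Taking $\epsilon$ small, $L_0$ large and then $B$ large proves the lemma.
\end{proof}

Together, the two lemmas give the following characterization.

\begin{theorem}\label{thm:switch}
$\displaystyle \swD(Y)\log|\Gamma|
=\sup_{\mu\in\M(W)}\int\min_i h_\xi(y|z_i)\,d\hat\mu(\xi)$.
\end{theorem}

If $\M(W)$ consists of one ergodic measure, the switching dimension is thus
$\min_i\fsD^{Z_i}(Y)$. In general it is not determined by these $k$ numbers.
Take $Z_1,Z_2\in\Sigma^\infty$ independently and uniformly at random. If $Y$
copies $Z_1$ at even positions and $Z_2$ at odd positions, the switching
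dimension is almost surely $1/2$. If $Y$ alternates between them on intervals
of lengths $1,2,3,\dots$, it is $0$. In both cases $\fsD^{Z_i}(Y)=1/2$ for
$i=1,2$, almost surely.

\section{From approximate to exact independence}

This section concerns finite probability spaces. Let
$\Omega=\Omega_1\times\dots\times\Omega_k$ be a finite set, with points
$\omega=(\omega_1,\dots,\omega_k)$. For each $i$, we are given a map $\pi_i$ on
$\Omega_i$ and a map $F_i:\Omega_i\to\Sigma^M$. The $i$th \emph{view} is
\[
V_i=\big(\pi_i(\omega_i),\,(\omega_l)_{l\ne i}\big).
\]
We abbreviate $F_i(\omega_i)$ to $F_i$, and write
$F[t]=(F_1[t],\dots,F_k[t])$.

\begin{definition}
Let $J\subseteq[M]$. A distribution $Q$ on $\Omega$ is \emph{$J$-ideal} if,
under $Q$, the variables $\omega_1,\dots,\omega_k$ are independent, and each
$(F_i[t])_{t\in J}$ is uniform on $\Sigma^J$ and independent of
$\pi_i(\omega_i)$.
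\end{definition}

Under an $[M]$-ideal distribution, $F_1+\dots+F_k$ is uniform and independent
of each view. We show that under a distribution whose divergence from an ideal
one is small compared with $M$, these properties can be restored exactly by
changing a small fraction of the symbols. We begin with one symbol.

\begin{lemma}\label{lem:one}
For each $\eta>0$ there are a constant $C$ and a channel $\kappa$ from
$\Sigma^k$ to $\Sigma$, depending only on $k,b,\eta$, with the following
properties. First, $\kappa(a_1+\dots+a_k\mid a)\ge1-\eta$ for all
$a\in\Sigma^k$. Second, for every distribution $\nu$ on $\Omega$ and every
$J$-ideal $Q$, there are channels $K_t$ $(t\in J)$ from $\Omega$ to $\Sigma$
such that:
\begin{enumerate}
\item if $\omega$ has law $\nu$, the output of $K_t$ is uniform and is
independent of $V_i$, for each $i$;
\item $\displaystyle\sum_{t\in J}\E_\nu\,
D\big(K_t(\cdot\mid\omega)\,\big\|\,\kappa(\cdot\mid F[t])\big)
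\le C\,D(\nu\|Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c$ be a large multiple of $b$. Starting from $\omega$ with law $\nu$, we
extend each $\omega_i$ in turn to a list
$\vec\omega_i=(\omega_i^1,\dots,\omega_i^c)$ with $\omega_i^1=\omega_i$. At
stage $i$, let
\[
U_i=(\vec\omega_1,\dots,\vec\omega_{i-1},\pi_i(\omega_i),
\omega_{i+1},\dots,\omega_k),
\]
and draw $\omega_i^2,\dots,\omega_i^c$ independently from the conditional law
of $\omega_i$ given $U_i$. Let $\nu^+$ be the final joint law of the lists.

All entries of $\vec\omega_i$ have the same image under $\pi_i$. Just after
stage $i$, the joint law is invariant under permutations of these entries. A
later stage $l$ preserves this invariance, because invariance of the law of
$(U_l,\omega_l)$ implies invariance of the conditional law from which the new
entries are drawn. So $\nu^+$ is invariant under permuting any one list.

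For each $i$ and $t$, sort the symbols
$F_i(\omega_i^1)[t],\dots,F_i(\omega_i^c)[t]$, breaking ties uniformly with
fresh randomness. Let $R_{i,t}\in[c]$ be the rank of the first symbol, and put
\[
X_t=\sum_{i=1}^k\lfloor bR_{i,t}/c\rfloor \pmod b .
\]
Let $K_t(\cdot\mid\omega)$ be the law of $X_t$ given $\omega$. Condition on
$V_i$, the lists other than $\vec\omega_i$, and the tie-breaking for those
lists. The list $\vec\omega_i$ is still exchangeable, so $R_{i,t}$ is uniform
on $[c]$. The $i$th summand of $X_t$ is then uniform on $\Sigma$, and the other
summands are fixed. This proves statement 1.

For statement 2, assume $D(\nu\|Q)<\infty$, and let $Q^+$ be obtained from $Q$
by the same procedure. Before stage $i$, the divergence between the two joint
laws is the divergence for $U_i$ plus the conditional divergence for $\omega_i$
given $U_i$. Stage $i$ multiplies the second term by $c$ and leaves the first
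unchanged. Hence
\begin{equation}\label{eq:grid}
\E_\nu D\big(\nu^+(\cdot\mid\omega)\,\|\,Q^+(\cdot\mid\omega)\big)
\le D(\nu^+\|Q^+)\le c^kD(\nu\|Q).
\end{equation}
Under $Q^+(\cdot\mid\omega)$, the new entries are independent, and $\omega_i^j$
has the $Q$-law of $\omega_i$ given $\pi_i(\omega_i)$. So the symbols
$F_i(\omega_i^j)[t]$, for all $i$, $j\ge2$ and $t\in J$, are independent and
uniform. Consequently $(X_t)_{t\in J}$ has a product law
$\prod_{t\in J}\kappa(\cdot\mid F[t])$, for a channel $\kappa$ depending only
on $k,b,c$. Divergence does not increase under processing, and divergence from
a product is at least the sum of the divergences of the marginals. Thus
\eqref{eq:grid} gives statement 2 with $C=c^k$.

Finally, rank a fixed symbol $a_i$ among $c-1$ independent uniform symbols. As
$c\to\infty$, its rank divided by $c$ converges in law to the uniform
distribution on $[a_i/b,(a_i+1)/b]$. For large $c$, this gives
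$\kappa(a_1+\dots+a_k\mid a)\ge1-\eta$.
\end{proof}

The symbols $X_t$ above need not be jointly independent of a view. We therefore
produce one symbol, condition on it, and apply the lemma again. The errors
remain controlled because the bound in statement 2 is linear in the divergence.

\begin{lemma}\label{lem:exact}
For each $\eta\in(0,1)$ there is $\epsilon>0$, depending only on $k,b,\eta$,
such that the following holds. Let $\omega$ have law $\nu$, where
$D(\nu\|Q)\le\epsilon M$ for some $[M]$-ideal $Q$. Then there is a random word
$X$, jointly distributed with $\omega$, which is uniform on $\Sigma^M$, is
independent of $V_i$ for each $i$, and satisfies
\[
\E\,\big|\{t: X[t]\ne F_1[t]+\dots+F_k[t]\}\big|\le3\eta M .
\]
\end{lemma}

\begin{proof}
Take $C$ and $\kappa$ from Lemma~\ref{lem:one}, and let
$n=\lceil(1-\eta)M\rceil$. Let $t_0,\dots,t_{M-1}$ be a uniformly random
ordering of $[M]$, independent of $\omega$. We define $X[t_j]$ for
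$j=0,\dots,n-1$ in turn. The history before step $j$ is
\[
\mathcal H_j=\big(t_l,F[t_l],X[t_l]\big)_{l<j}.
\]
Let $\nu_j$ be the law of $\omega$ given $\mathcal H_j$, and let $Q_j$ be $Q$
conditioned on the recorded values of $F[t_l]$, $l<j$. Then $Q_j$ is ideal for
the set of $M-j$ unused positions. Apply Lemma~\ref{lem:one} to $\nu_j$ and
$Q_j$, and draw $X[t_j]$ from $K_{t_j}(\cdot\mid\omega)$. After $n$ steps, fill
the remaining positions with fresh uniform symbols.

Given $\mathcal H_j$, the order of the unused positions is uniform and
independent of $\omega$. By statement 1 of Lemma~\ref{lem:one}, $X[t_j]$ is
therefore uniform given $V_i$, $\mathcal H_j$ and the whole ordering. It
follows that $X$ is uniform and independent of $V_i$.

To count the errors, put
\[
D_j=\E\,D(\nu_j\|Q_j),\qquad
d_j=\E\,D\big(K_{t_j}(\cdot\mid\omega)\,\|\,\kappa(\cdot\mid F[t_j])\big).
\]
For $j<n$, statement 2 of Lemma~\ref{lem:one} gives
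$d_j\le CD_j/(M-j)\le CD_j/(\eta M)$. We claim that $D_{j+1}\le D_j+d_j$. Fix
$\mathcal H_j$ and $t=t_j$, and compare the two laws
\[
\nu_j(\omega)K_t(a\mid\omega)\qquad\text{and}\qquad
Q_j(\omega)\kappa(a\mid F[t])
\]
of a pair $(\omega,a)$. Their divergence has expectation $D_j+d_j$. Their
conditional laws of $\omega$ given $(F[t],a)$ are $\nu_{j+1}$ and $Q_{j+1}$,
since $\kappa$ depends on $\omega$ only through $F[t]$. The chain rule proves
the claim. Hence, for $j<n$,
\[
D_j\le\Big(1+\frac{C}{\eta M}\Big)^jD_0\le e^{C/\eta}\epsilon M,
\qquad d_j\le\frac{C}{\eta}\,e^{C/\eta}\epsilon .
\]
By the inequalities of Pinsker and Jensen, an error occurs at step $j$ with
probability at most $\eta+\sqrt{d_j(\ln b)/2}$. This is at most $2\eta$ if
$\epsilon$ is small enough. At most $\eta M$ positions remain after the $n$
steps, which gives the stated bound.
\end{proof}

\section{Uniform processes independent of several oracles}

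Throughout this section, $\mu$ is an invariant law of $w$ and $\rho\in[0,1]$
satisfies $g(\xi)\ge\rho$ for $\hat\mu$-almost every $\xi$. We build a uniform
process in finitely many rounds. Each round works at a much larger block length
than the previous one and fills in some more of the positions.

\begin{definition}
A \emph{filling of density $\beta$} is an invariant law $\lambda$ of $(x,w)$
with marginal $\mu$, where $x$ takes values in $\Sigma\cup\{*\}$, such that:
\begin{enumerate}
\item for some $P\ge1$, almost surely every $P$ consecutive positions of $x$
contain exactly $\beta P$ symbols other than the blank $*$;
\item $h_\lambda(x|z_i)\ge\beta$ for every $i$.
\end{enumerate}
\end{definition}

Condition 1 implies that the pattern of blanks has period $P$.

\begin{lemma}\label{lem:round}
Let $\lambda$ be a filling of density $\beta<\rho$, and let $\gamma>0$. There
is a filling $\lambda'$ whose density $\beta'$ satisfies
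$\beta+(\rho-\beta)/(3k)\le\beta'<\rho$, and for which
$h_{\lambda'}(x|y)\le h_\lambda(x|y)+\gamma$.
\end{lemma}

\begin{proof}
By Fano's inequality, we may choose $\eta\in(0,1)$ so that any two
$(\Sigma\cup\{*\})$-valued variables that differ with probability at most
$3\eta$ have conditional entropy at most $\gamma$. Take $\epsilon$ from
Lemma~\ref{lem:exact}. Let $L$ be a large multiple of $P$, and put
\[
r=\lfloor(\rho-\beta)L/2\rfloor,\qquad \beta'=\beta+\frac r{kL}.
\]
Then $\beta'$ lies in the required range when $L$ is large.

\medskip\noindent\emph{Hashing one block.}
Let $v_i=(z_i,x)[:L]$ and $\tau=(\rho-\beta)/4$. With probability tending to
$1$ as $L\to\infty$,
\[
\lambda(y[:L]\mid z_i[:L])\le b^{-(\rho-\tau)L}
\quad\text{and}\quad
\lambda(x[:L]\mid z_i[:L])\ge b^{-(\beta+\tau)L}.
\]
The first bound follows from (E3). The second holds because $x[:L]$ takes at
most $2^Pb^{\beta L}$ values. Together they imply that
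$p:=\lambda(y[:L]\mid v_i)$ is at most $b^{-r}$.

Let $\phi:\Gamma^L\to\Sigma^r$ be a uniformly random function. For fixed values
of $y[:L]$ and $v_i$, the conditional probability given $v_i$ of the observed
hash value has mean at most $p+b^{-r}$ over $\phi$. By Jensen's inequality,
\[
r-\E_\phi H(\phi(y[:L])\mid v_i)\le\E\log(1+b^rp)
\le\log2+r\,\lambda(p>b^{-r})=o(L).
\]
For each $i$, fix $\phi_i$ with $r-H(\phi_i(y[:L])\mid v_i)=o(L)$.

\medskip\noindent\emph{Comparing with an ideal distribution.}
Let $m\ge1$, $N=mkL$ and $M=mr$. Cut $(x,w)[:N]$ into $m$ segments, and each
segment into $k$ blocks of length $L$. Record the $i$th block $B$ of a segment
as a triple $(a,v,B)$, where $a$ is the image under $\phi_i$ of its $y$-part
and $v$ is its $(z_i,x)$-part. Let $\omega_i$ be the list of these $m$ triples.
Let $F_i$ be the concatenation of their first entries, and $\pi_i$ the list of
their second entries. Let $\nu$ be the law of $\omega$. Note that the view
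$V_i$ determines $(z_i,x)[:N]$.

Let $p_i$ be the law of one such triple. On the set of all triples, consistent
or not, define
\[
q_i(a,v,B)=b^{-r}\,p_i(v)\,p_i(B\mid a,v),
\]
choosing the conditional law arbitrarily where $p_i(a,v)=0$. Then
$D(p_i\|q_i)=r-H(\phi_i(y[:L])\mid v_i)$. Let $Q$ make all $mk$ triples
independent, with laws $q_i$. This distribution is $[M]$-ideal. Writing
$H_n=H_\lambda((x,w)[:n])$, we have
\[
D(\nu\|Q)=mkH_L-H_N+m\sum_{i=1}^kD(p_i\|q_i).
\]
Here $H_N\ge Nh_\lambda(x,w)$ and $H_L=Lh_\lambda(x,w)+o(L)$. So the divergence
is at most $m\cdot o(L)$, uniformly in $m$. Fix $L$ so large that it is at most
$\epsilon M$ for every $m$, and let $X$ be given by Lemma~\ref{lem:exact}.

\medskip\noindent\emph{Filling blanks.}
Each segment of $x[:N]$ has $(1-\beta)kL\ge r$ blanks. Write the $j$th group of
$r$ symbols of $X$ into the first $r$ blanks of the $j$th segment, and call the
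resulting word $x'$. Define $\tilde x$ in the same way from $F_1+\dots+F_k$.
Every $kL$ consecutive positions of $x'$ contain exactly $\beta'kL$ nonblank
symbols. The word $x'$ and the pattern of blanks in $x$ determine both $x[:N]$
and $X$. Since $X$ is uniform and independent of $(z_i,x)[:N]$,
\begin{equation}\label{eq:fill}
H(x'\mid z_i[:N])\ge H(x[:N]\mid z_i[:N])+M-P\ge\beta'N-P .
\end{equation}

\medskip\noindent\emph{Passing to a stationary limit.}
Let $\theta[t]=t\bmod kL$. Concatenate independent copies of the length-$N$
word $(x',\tilde x,x,w,\theta)$, and shift by a uniform element of $[N]$. This
gives an invariant law $\lambda_m$. Let $\lambda^*$ be a limit point as
$m\to\infty$, and let $\lambda'$ be its $(x',w)$-marginal.

A window of fixed length crosses a boundary between copies with probability
tending to $0$. Hence the $(x,w)$-marginal of $\lambda^*$ is $\lambda$, and
$\lambda'$ satisfies condition 1 with period $kL$. By \eqref{eq:fill},
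$h_{\lambda_m}(x'|z_i)\ge\beta'-P/N$. Upper semicontinuity gives condition 2.

On each complete segment marked by $\theta$, the word $\tilde x$ is a fixed
function of $x$ and $y$ on that segment. This remains true under $\lambda^*$,
and $\theta$ has rate $0$. Therefore $h_{\lambda^*}(\tilde x|x,y)=0$. Also
$\lambda^*(x'[0]\ne\tilde x[0])\le3\eta$, since $M\le N$. We conclude that
\[
h_{\lambda^*}(x'|y)\le h_\lambda(x|y)+h_{\lambda^*}(x'|\tilde x)
\le h_\lambda(x|y)+\gamma. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:process}
Let $\mu$ be an invariant law of finite-alphabet processes $(y,z_1,\dots,z_k)$,
and let $\rho\in[0,1]$. Suppose that $h_\xi(y|z_i)\ge\rho$ for every $i$ and
almost every ergodic component $\xi$. For every $\delta>0$, there is an
invariant law $\lambda$ of $(x,y,z_1,\dots,z_k)$ extending $\mu$ under which
$x$ is uniform i.i.d.\ on $\Sigma$, $x$ is independent of each $z_i$, and
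\[
h_\lambda(x|y)\le1-\rho+\delta .
\]
\end{theorem}

\begin{proof}
For $\rho=0$, take $x$ independent of $w$. Otherwise, choose $n\ge1$ with
$(1-\frac1{3k})^n\le\delta/2$. Start from the all-blank filling, and apply
Lemma~\ref{lem:round} $n$ times with $\gamma=\delta/(2n)$. We obtain a filling,
with process $x^\circ$, of density $\beta\ge\rho-\delta/2$ and with
$h(x^\circ|y)\le\delta/2$.

Obtain $x$ by replacing the blanks with fresh uniform symbols. The pattern of
blanks has rate $0$, and together with $x$ it determines $x^\circ$. Hence
$h(x|z_i)=h(x^\circ|z_i)+1-\beta\ge1$, which by (E1) gives uniformity and
independence. Likewise $h(x|y)=h(x^\circ|y)+1-\beta\le1-\rho+\delta$.
\end{proof}

\section{A duality theorem for finite-state relative dimension}

We return to the individual sequence $W$. Let $\G$ be the set of invariant laws
$\lambda$ of $(x,w)$, with $x$ over $\Sigma$, such that $h_\lambda(x|z_i)=1$
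for every $i$. It is compact and convex by (E1) and (E2). By
Lemma~\ref{lem:measures},
\begin{equation}\label{eq:G}
X\in\Nor(Z_1)\cap\dots\cap\Nor(Z_k)\iff\M(X,W)\subseteq\G .
\end{equation}

\subsection{From processes to sequences}

The idea of lifting a sequence to a joining is due to Kamae \cite{Kamae}. We
need a version that also controls every intermediate prefix.

\begin{lemma}\label{lem:approx}
Let $\lambda$ be an invariant law of $(x,w)$ whose marginal $\mu$ lies in
$\M(W)$. There are $U_j\in\Sigma^\infty$ and $N_j\to\infty$ such that
$\emp((U_j,W),[N_j])\to\lambda$.
\end{lemma}

\begin{proof}
Fix $L$ and cut the positions into segments of length $L^2$. Independently in
each segment, choose a uniform offset in $[L]$ and tile by complete $L$-blocks.
On each block, draw $U$ from $\lambda(x[:L]\mid w[:L])$, given the
corresponding block of $W$. Use arbitrary symbols on uncovered positions, and
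where the conditioning word has probability $0$.

Fix a word $u$ of length $\ell\le L$ over the product alphabet. Let $f(w[:L])$
be the conditional expected number of its occurrences in $(x,w)[:L]$. Outside a
fraction $O(1/L)$ of the positions, each position starts a block with
probability $1/L$. So the expected frequency of $u$ in $(U,W)[:N]$ is
\[
\frac1{NL}\sum_{t<N}f(W[t:t+L])+O(\ell/L)+o(1).
\]
Along lengths for which $\emp(W,[N])\to\mu$, this is
$\lambda(u)+O(\ell/L)+o(1)$. The variance of the frequency tends to $0$, since
the segments are independent. Letting $L\to\infty$ and diagonalizing over the
words proves the lemma.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $\lambda_1,\lambda_2,\ldots\in\G$ have $w$-marginals in $\M(W)$. There is
$X\in\Sigma^\infty$ such that
$\{\lambda_1,\lambda_2,\dots\}\subseteq\M(X,W)\subseteq\G$.
\end{lemma}

\begin{proof}
Enumerate the cylinders as $C_1,C_2,\dots$, and metrize weak convergence by
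$\dist(\lambda,\lambda')=\sum_n2^{-n}|\lambda(C_n)-\lambda'(C_n)|$. For an
interval $I$, let
\[
\Delta(U,I)=|I|\,\dist\big(\emp((U,W),I),\G\big)\le|I|.
\]
By convexity, $\Delta(U,\cdot)$ is subadditive over adjacent intervals. We
claim that, for $N_j\to\infty$,
\begin{equation}\label{eq:sub}
\Delta(U_j,[N_j])=o(N_j)\quad\Longrightarrow\quad
\max_{I\subseteq[N_j]}\Delta(U_j,I)=o(N_j).
\end{equation}
Otherwise, along a subsequence, there are intervals $I_j\subseteq[N_j]$ with
$\Delta(U_j,I_j)\ge cN_j$, for some $c\in(0,1)$. In particular $|I_j|\ge cN_j$.
Along a further subsequence, the empirical measures on $[N_j]$ and on $I_j$
converge to invariant laws $\lambda\in\G$ and $\lambda'\notin\G$, with
$c\lambda'\le\lambda$. Thus $\lambda=c\lambda'+(1-c)\lambda''$ for an invariant
$\lambda''$. But $h(x|z_i)$ is affine, is at most $1$, and equals $1$ at
$\lambda$. So $\lambda'\in\G$, a contradiction.

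Fix $R\in\Sigma^\infty$ with $\M(R,W)\subseteq\G$. Almost every $R$ has this
property, by the strong law of large numbers. Let $n(j)$ take every positive
integer value infinitely often, and put $N_1=1$. By Lemma~\ref{lem:approx} and
\eqref{eq:sub}, for $j\ge2$ we can choose $U_j$ and $N_j\ge j^2N_{j-1}$ with
\[
\dist\big(\emp((U_j,W),[N_j]),\lambda_{n(j)}\big)\le\frac1j,
\qquad \max_{I\subseteq[N_j]}\Delta(U_j,I)\le\frac{N_j}{j^2}.
\]
Let $X$ agree with $U_j$ on $[N_j/j,N_j)$ for each $j\ge2$, and with $R$
elsewhere. The prefixes of lengths $N_j$ show that every $\lambda_n$ lies in
$\M(X,W)$.

Now let $N_j/j\le N<N_{j+1}/(j+1)$. The interval $[N]$ consists of $[N_{j-1}]$,
at most one interval copied from $U_j$, and at most two intervals copied from
$R$. The first two pieces each contribute at most $N/j$ to $\Delta$. The pieces
from $R$ contribute $o(N)$, by \eqref{eq:sub}. The boundaries change the count
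of each cylinder by a bounded amount, and so contribute $o(N)$. Hence
$\Delta(X,[N])=o(N)$, that is, $\M(X,W)\subseteq\G$.
\end{proof}

\subsection{The least relative dimension}

\begin{theorem}\label{thm:general}
Let $Y,Z_1,\dots,Z_k$ be any sequences over finite alphabets, and let
$W=(Y,Z_1,\dots,Z_k)$. With entropies in base $|\Sigma|$,
\[
\min_{X\in\Nor(Z_1)\cap\dots\cap\Nor(Z_k)}\fsd^Y(X)
=1-\sup_{\mu\in\M(W)}\int
\min\{1,h_\xi(y|z_1),\dots,h_\xi(y|z_k)\}\,d\hat\mu(\xi).
\]
In particular, the minimum is attained.
\end{theorem}

\begin{proof}
Let $\Psi$ be the supremum on the right. Suppose that $X$ lies in every
$\Nor(Z_i)$, and let $\lambda\in\M(X,W)$. By \eqref{eq:G} and (E2), almost
every ergodic component $\xi$ of $\lambda$ satisfies
\[
1=h_\xi(x|z_i)\le h_\xi(x|y)+h_\xi(y|z_i)\qquad\text{for every }i.
\]
Thus $h_\xi(x|y)\ge1-\min\{1,g(\xi)\}$. Integrating gives
$h_\lambda(x|y)\ge1-\Psi$, and Lemma~\ref{lem:measures} gives
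$\fsd^Y(X)\ge1-\Psi$.

Conversely, for each $n$ choose $\mu\in\M(W)$ whose integral is at least
$\Psi-1/n$. Group its ergodic components by the value
$l=\lfloor n\min\{1,g(\xi)\}\rfloor$. This writes $\mu$ as a finite mixture of
invariant laws. Apply Theorem~\ref{thm:process} to each of them, with
$\rho=l/n$ and $\delta=1/n$, and mix the resulting laws with the same weights.
We obtain $\lambda_n\in\G$ with marginal $\mu$ and
$h_{\lambda_n}(x|y)\le1-\Psi+3/n$. The sequence $X$ given by
Lemma~\ref{lem:lift} lies in every $\Nor(Z_i)$ by \eqref{eq:G}. It has
$\fsd^Y(X)\le1-\Psi$ by Lemma~\ref{lem:measures}.
\end{proof}

If $Y\in\Sigma^\infty$, then $g\le1$ and the truncation at $1$ has no effect.
Theorems~\ref{thm:switch} and \ref{thm:general} then give the duality
\eqref{eq:main}.

\begin{theorem}\label{thm:duality}
For every $Y\in\Sigma^\infty$ and all sequences $Z_1,\dots,Z_k$ over finite
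alphabets,
\[
\min_{X\in\Nor(Z_1)\cap\dots\cap\Nor(Z_k)}\fsd^Y(X)=1-\swD(Y).
\]
\end{theorem}

\section{Separate normality, joint normality and A.P. subsequences}

The integrals of $g$ and of $\min\{1,g\}$ vanish together. So
Theorems~\ref{thm:switch} and \ref{thm:general} yield a criterion that does not
depend on $\Sigma$.

\begin{corollary}\label{cor:zero}
For sequences over any finite alphabets,
$\Nor(Z_1)\cap\dots\cap\Nor(Z_k)\subseteq\Nor(Y)$ if and only if $\swD(Y)=0$.
When $\M(W)$ consists of one ergodic measure, this holds if and only if
$\Nor(Z_i)\subseteq\Nor(Y)$ for some single $i$.
\end{corollary}

Taking $Y=Z_1\times\dots\times Z_k$ decides when separate normality implies
joint normality. In the ergodic case, it does so exactly when all the oracles
have strong dimension $0$ relative to one of them.

We apply this to the A.P. subsequences $A_{d,a}=U[a]U[a+d]U[a+2d]\cdots$,
$a\in[d]$, of a sequence $U\in\Sigma^\infty$. If $U$ is normal, their sum is
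normal relative to any $d-1$ of them and is determined by all $d$. The
following extension keeps the normality exact when $U$ is not normal.

\begin{corollary}
Let $U\in\Sigma^\infty$ and $d\ge2$. There is $X\in\Sigma^\infty$ which is
normal relative to the product of any $d-1$ of $A_{d,0},\dots,A_{d,d-1}$, and
satisfies
\[
\fsd^{A_{d,0}\times\dots\times A_{d,d-1}}(X)\le d\,(1-\fsD(U)).
\]
\end{corollary}

\begin{proof}
Let $Y$ be the product of all $d$ subsequences, and let the $Z_i$ be the $d$
products that omit one. By \eqref{eq:blocks}, $\fsD(Y)=\fsD(U)$. So some
$\mu\in\M(W)$ has $h_\mu(y)=d\,\fsD(U)$. Since $h_\xi(z_i)\le d-1$ and
$h_\xi(y)\le d$, we have $\min\{1,g(\xi)\}\ge h_\xi(y)-(d-1)$. Now apply
Theorem~\ref{thm:general}.
\end{proof}

The bound is less than $1$ as soon as $\fsD(U)>1-1/d$. This threshold is sharp.
If one subsequence is constant and the product of the others is normal, then
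$\fsD(U)=1-1/d$, and normality relative to those others is normality relative
to all $d$.

\section{Relation to LR-reducibility}

An oracle $Y$ is LR-reducible to $Z$ if Martin-L\"of randomness relative to $Z$
implies Martin-L\"of randomness relative to $Y$ \cite{Nies}. Kjos-Hanssen,
Miller and Solomon \cite{KMS} showed that this is equivalent to the inequality
$K^Z\le K^Y+O(1)$ for prefix complexity. The case $k=1$ of our results gives a
finite-state analogue, with an explicit description of the relation.

\begin{corollary}\label{cor:LR}
For sequences $Y,Z$ over any finite alphabets, the following are equivalent.
\begin{enumerate}
\item $\Nor(Z)\subseteq\Nor(Y)$.
\item $\fsD^Z(Y)=0$.
\item $\fsd^Z(X)\le\fsd^Y(X)$ for every $X\in\Sigma^\infty$.
\end{enumerate}
If $Y\in\Sigma^\infty$, then moreover
$\max_{X\in\Sigma^\infty}\big(\fsd^Z(X)-\fsd^Y(X)\big)=\fsD^Z(Y)$.
\end{corollary}

\begin{proof}
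Lemma~\ref{lem:measures} and $h(x|z)\le h(x|y)+h(y|z)$ give
\[
\fsd^Z(X)\le\fsd^Y(X)+\fsD^Z(Y)\log|\Gamma| .
\]
So 2 implies 3. Clearly 3 implies 1, and 1 implies 2 by
Corollary~\ref{cor:zero}. When $\Gamma=\Sigma$, the minimizer in
Theorem~\ref{thm:duality} gives equality in the display.
\end{proof}

\section{Relation to Sinai's theorem and privacy amplification}

For an ergodic $y$, a single constant oracle and $\rho=1$,
Theorem~\ref{thm:process} follows from Sinai's factor theorem \cite{Sinai},
which makes $x$ a function of $y$. The relative theory of Thouvenot
\cite{Thouvenot} treats i.i.d.\ processes independent of one given factor. For
finite random variables and one oracle, the strong functional representation
lemma of Li and El Gamal \cite{LE} gives an exactly independent variable with
nearly optimal information about $y$. Privacy amplification \cite{BBCM}, which
is the hashing step of Lemma~\ref{lem:round}, handles several observers, but
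gives only approximate independence. We know of no earlier result that achieves
exact independence from each of several general stationary processes at the
optimal rate.

The proofs of Lemmas~\ref{lem:one} and \ref{lem:exact} combine three devices
known from other settings. Repeated conditionally independent copying appears
in the work of Zhang and Yeung \cite{ZY} and in the cube measures of Host and
Kra \cite{HK}. Ranking an observation among resampled copies is the principle
of conditional randomization tests \cite{CFJL}. Conditioning on randomly chosen
coordinates is used in correlation rounding \cite{RT}.

Unlike in Sinai's theorem, the loss $\delta$ cannot be removed, even for one
oracle.

\begin{lemma}
There is an i.i.d.\ pair $(y,z)$ with $h(y|z)=1$ such that no $\Sigma$-valued
process $x$, jointly stationary with it, has $h(x|z)=1$ and $h(x|y)=0$.
\end{lemma}

\begin{proof}
Let $y$ be uniform i.i.d.\ on $\Sigma^2$, and let $u$ be an independent
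sequence of fair bits. Put $z[t]=y[t]$ if $u[t]=1$, and $z[t]=*$ otherwise.
Then $h(y|z)=1$. Suppose that such an $x$ exists. Since $h(x|y)=0$, we have
$h(u|x,y)=h(u|y)=\log2$. Hence $u[:n]$ is independent of $(x,y)[:n]$ for every
$n$, and conditioning on $u[:n]=1^n$ does not change the law of $(x,y)[:n]$.
This event is determined by $z$, and on it $y[:n]=z[:n]$. As $x$ is uniform and
independent of $z$, it follows that $x[:n]$ is independent of $y[:n]$. Thus
$h(x|y)=1$, a contradiction.
\end{proof}

The minimum in Theorem~\ref{thm:general} is attained nevertheless, because one
sequence can realize all the laws $\lambda_n$ along different prefixes. Our
construction uses compactness at several points. We leave open whether a
minimizing sequence can always be computed from the oracles.

\end{document}
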